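# A Regression-Based Consistency Proof for the Kernel Conditional Independence Permutation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel conditional independence permutation test of Doran et al. (2014) compares one half of a sample with a permuted copy of the other half. Its main guarantee is that, when the distortion of the permutation vanishes, the statistic tends to zero exactly under conditional independence. We give a short, self-contained proof of this theorem. Regressing the features of $Y$ on $Z$ splits the permuted embedding into an i.i.d. average, a noise term, and a drift term, each bounded in a few lines. The proof (1) uses only second moments and an orthogonal complement, (2) needs no smoothness of the distribution and no topology on the sample spaces, and (3) identifies the limit under both hypotheses. A separate argument shows that the distortion condition always holds for separable feature spaces.

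## 1 INTRODUCTION

Every joint distribution $\mathrm P_{xyz}$ whose conditional distributions exist has a factorized counterpart $\mathrm Q=\mathrm P_{x|z}\mathrm P_{y|z}\mathrm P_z$. The *conditional independence* hypothesis $\mathcal H_0: X\perp\!\!\!\perp Y\mid Z$ says that the two coincide. Testing it would be a two-sample problem if a sample from $\mathrm Q$ were available.

The kernel conditional independence permutation test (KCIPT) of Doran et al. (2014) imitates such a sample by exchanging values of $Y$ among observations with nearby values of $Z$. It compares the result with untouched data using the maximum mean discrepancy (MMD) (Gretton et al., 2012). Doran et al. show that this statistic is consistent if the average feature-space distance between matched values of $Z$ tends to zero.

A proof faces two difficulties. The permuted observations are dependent, since one receives $x_i$ and another receives $y_i$. Moreover, $\mathrm P_{y|z}$ need only be measurable in $z$, so nearby values of $Z$ can have very different conditional distributions.

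We resolve both using the regression function $g(z)=\mathrm E[\phi_y(Y)\mid Z=z]$, where $\phi_y$ is the feature map of $Y$. Its residuals account for the dependence, and expanding a square shows that they average out. The function $g$ itself is close to an affine function of the features of $Z$. For an affine function, the error caused by permuting is bounded by a multiple of the objective that KCIPT minimizes.

## 2 DESCRIPTION OF THE PROOF

Consider first the unconditional case, in which $Z$ is constant. Then $g$ is constant, so permuting the features $\phi_y(y_i)$ moves only their centered residuals. In the conditional case, the permutation also moves the values $g(z_i)$. We call these two effects *noise* and *drift*.

Below, we fix the setting, prove one approximation property, and bound the two effects. Section 2.4 is an addition that the proof does not need.

### 2.1 SETTING AND TEST STATISTIC

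Let $k_x,k_y,k_z$ be bounded measurable kernels, with feature maps $\phi_x,\phi_y,\phi_z$ into the reproducing kernel Hilbert spaces $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y},\mathcal H_{\mathcal Z}$. After rescaling, all features have norm at most one. We take these spaces to be separable, as is customary; Section 5 shows that this loses no generality.

As in KCIPT, the product kernel $k_xk_yk_z$ is *characteristic* (Sriperumbudur et al., 2010): the map $\mu$ sending a distribution to its mean feature is injective. Applying this to distributions under which $X$ and $Y$ are fixed constants shows that $k_z$ is characteristic too.

An i.i.d. sample of size $n=2m\ge4$ is split, independently of its values, into halves $\Omega^{(1)}$ and $\Omega^{(2)}=\{(x_i,y_i,z_i)\}_{i=1}^m$. Let $\mathbf D_{ij}=\|\phi_z(z_i)-\phi_z(z_j)\|$, and let $\mathcal P$ be the set of permutation matrices with zero trace. KCIPT selects $\mathbf P\in\mathcal P$ minimizing $\operatorname{Tr}(\mathbf{PD})$. The corresponding permutation $\pi$ has no fixed point, and its *distortion* is

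$$\Delta_m=\frac1m\operatorname{Tr}(\mathbf{PD})=\frac1m\sum_{i=1}^m\|\phi_z(z_{\pi(i)})-\phi_z(z_i)\|\le2 .$$

Because it is computed from $\mathbf D$, the permutation is a function of $\mathbf z=(z_1,\dots,z_m)$. We also allow it to use auxiliary randomness independent of $\Omega^{(2)}$, for example to break ties.

The permuted sample is $\mathbf P\Omega^{(2)}=\{(x_i,y_{\pi(i)},z_i)\}_{i=1}^m$. With $\widehat\mu$ denoting the average feature of a sample, the test statistic is

$$T_n=\big\|\widehat\mu(\Omega^{(1)})-\widehat\mu(\mathbf P\Omega^{(2)})\big\|^2 .$$

### 2.2 REGRESSING IN FEATURE SPACE

Let $g(z)=\int\phi_y\,d\mathrm P_{y|z}$, so that $\|g(z)\|\le1$. The following is the vector-valued form of a known property of characteristic kernels (Fukumizu et al., 2008; Fukumizu, Bach, and Jordan, 2009). We include its proof, which follows the scalar one.

**Proposition 1.** *For every $\eta>0$, there are $c\in\mathcal H_{\mathcal Y}$ and a bounded linear map $A:\mathcal H_{\mathcal Z}\to\mathcal H_{\mathcal Y}$ such that $h(z)=c+A\phi_z(z)$ satisfies $\mathrm E\|g(Z)-h(Z)\|\le\eta$.*

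*Proof.* The maps $h$ form a linear subspace of $L^2(\mathrm P_z;\mathcal H_{\mathcal Y})$. It suffices to show that this subspace is dense, that is, that any $v$ orthogonal to it is zero.

Fix $e\in\mathcal H_{\mathcal Y}$ and put $f(z)=\langle v(z),e\rangle$. Orthogonality to $z\mapsto e$ and to every map $z\mapsto\langle w,\phi_z(z)\rangle e$ gives

$$\mathrm E[f(Z)]=0,\qquad \mathrm E[f(Z)\phi_z(Z)]=0 .$$

So the positive and negative parts of the measure $f\,d\mathrm P_z$ have equal mass and equal embeddings. If that mass were positive, normalizing would give two distinct distributions with the same embedding, although $k_z$ is characteristic. Hence $f=0$ almost surely. Letting $e$ range over a countable orthonormal basis gives $v=0$. □

### 2.3 CONSISTENCY OF THE TEST STATISTIC

**Definition 1** (Doran et al., 2014). *The statistic $T_n$ is called asymptotically consistent when its convergence to zero in probability is equivalent to $\mathcal H_0$.*

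**Theorem 1** (Doran et al., 2014). *Suppose that $\min_{\mathbf P\in\mathcal P}\frac1n\operatorname{Tr}(\mathbf{PD})=\Delta_m/2$ tends to zero in probability. Then $T_n$ is asymptotically consistent. More precisely, $T_n\to\rho^2$ in probability, where $\rho=\|\mu(\mathrm P_{xyz})-\mu(\mathrm Q)\|$.*

*Proof.* Put $u_i=\phi_x(x_i)\otimes\phi_z(z_i)$ and $\varepsilon_i=\phi_y(y_i)-g(z_i)$. Writing the tensor factor of $Y$ last, we have

$$\widehat\mu(\mathbf P\Omega^{(2)})=\underbrace{\frac1m\sum_i u_i\otimes g(z_i)}_{S}+\underbrace{\frac1m\sum_i u_i\otimes\varepsilon_{\pi(i)}}_{N}+\underbrace{\frac1m\sum_i u_i\otimes\big(g(z_{\pi(i)})-g(z_i)\big)}_{R}.\tag{1}$$

*Averages.* A draw from $\mathrm Q$ consists of $(X,Z)\sim\mathrm P_{xz}$ followed by $Y\sim\mathrm P_{y|z}$, so $\mathrm E S=\mu(\mathrm Q)$. Both $S$ and $\widehat\mu(\Omega^{(1)})$ average $m$ i.i.d. vectors of norm at most one. Therefore

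$$\mathrm E\|S-\mu(\mathrm Q)\|^2\le\frac1m,\qquad \mathrm E\|\widehat\mu(\Omega^{(1)})-\mu(\mathrm P_{xyz})\|^2\le\frac1m .$$

*Noise.* Condition on $\mathbf z$ and the auxiliary randomness. Then $\pi$ is fixed, the pairs $(x_i,y_i)$ are independent, and each $\varepsilon_i$ has mean zero and second moment at most one. Expand

$$\|N\|^2=\frac1{m^2}\sum_{i,j}\langle u_i,u_j\rangle\langle\varepsilon_{\pi(i)},\varepsilon_{\pi(j)}\rangle .$$

If $j\notin\{i,\pi(i)\}$, then $\pi(i)$ differs from $i$, $j$, and $\pi(j)$. Thus $\varepsilon_{\pi(i)}$ is independent of $(u_i,u_j,\varepsilon_{\pi(j)})$, and the term has mean zero. Each of the other $2m$ terms has mean at most one, by the Cauchy–Schwarz inequality. Hence $\mathrm E\|N\|^2\le2/m$, conditionally and so unconditionally.

*Drift.* Fix $\eta>0$ and take $h=c+A\phi_z$ from Proposition 1. Pass from $g(z_{\pi(i)})$ to $g(z_i)$ through $h(z_{\pi(i)})$ and $h(z_i)$. Since $\pi$ is a permutation, the first and last steps have the same total length, so

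$$\|R\|\le\frac2m\sum_i\|g(z_i)-h(z_i)\|+\|A\|\,\Delta_m .$$

Combining these bounds by the triangle inequality gives

$$\mathrm E\big|\sqrt{T_n}-\rho\big|\le\frac{2+\sqrt2}{\sqrt m}+2\eta+\|A\|\,\mathrm E\Delta_m .\tag{2}$$

Since $\Delta_m\le2$, the hypothesis implies $\mathrm E\Delta_m\to0$. Letting $m\to\infty$ and then $\eta\to0$ shows that $T_n\to\rho^2$ in probability. Finally, $\mu$ is injective, so $\rho=0$ exactly when $\mathrm P_{xyz}=\mathrm Q$, which is $\mathcal H_0$. □

The proof does not use the optimality of $\pi$. It applies to any fixed-point-free permutation with vanishing distortion that is chosen from $\mathbf z$ and the auxiliary randomness.

### 2.4 REMOVING THE DISTORTION CONDITION

The hypothesis of Theorem 1 can be verified by visiting the sample one small region at a time. This is a classical way to build short tours (Few, 1955; Beardwood, Halton, and Hammersley, 1959).

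**Proposition 2.** *If $\mathcal H_{\mathcal Z}$ is separable, the optimal permutation satisfies $\mathrm E\Delta_m\to0$ for every $\mathrm P_z$.*

*Proof.* Fix $\eta>0$ and partition $\mathcal H_{\mathcal Z}$ into countably many Borel cells of diameter at most $\eta$. Select finitely many cells, say $K$, that together contain $\phi_z(Z)$ with probability at least $1-\eta$. List the sample points in the selected cells one cell at a time, followed by the leftover points. Send each point to its successor and the last point to the first. This permutation has no fixed point.

A step costs at most $\eta$ unless it starts at a leftover point or at the last point of a selected cell. In those cases it costs at most $2$. The optimal permutation does at least as well, so $\mathrm E\Delta_m\le3\eta+2K/m$. Let $m\to\infty$ and then $\eta\to0$. □

## 3 RELATED WORK

The theorem is due to Doran et al. (2014), whose paper outlines a proof in two stages. The first bounds the MMD between the two-variable samples $(\mathbf{Py},\mathbf z)$ and $(\mathbf y,\mathbf z)$ using the distortion. The second passes to convergence of the three-variable embedding. The details are in a supplement that was not available to us, so our comparison is with the published outline. We know of no other proof for this statistic. Lee and Honavar (2017) study the calibration of KCIPT and propose a modified statistic.

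Separating noise from drift, and controlling drift through a dense class of functions, is the method of Stone (1977) for nonparametric regression. For nearest neighbors, the method needs a geometric bound on how often one point can be reused. Azadkia and Chatterjee (2021), for example, combine a covering by cones with Lusin's theorem to analyze a conditional dependence coefficient. Huang, Deb, and Sen (2022) extend that coefficient to kernels and geometric graphs.

Our proof adapts this method and needs neither tool. A permutation uses each point exactly once, so no geometry is required. Proposition 1 supplies approximants that are already Lipschitz in the distance KCIPT minimizes, so no topology is required. Operator approximations of conditional mean embeddings have also been studied in their own right (Mollenhauer and Koltai, 2020; Klebanov, Sprungk, and Sullivan, 2021).

Sen et al. (2017) imitate $\mathrm Q$ with a nearest-neighbor bootstrap. They obtain a rate in total variation under smoothness assumptions on the densities. Sutherland (2026) gives a universally consistent estimate of a different conditional dependence measure, using the consistency of partitioning regression.

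## 4 COMPARISON WITH THE TWO-STAGE ARGUMENT

Equation 1 treats the three-variable embedding directly, so the first stage of the earlier outline disappears. Two examples show that this stage leaves both difficulties from the introduction to the second stage.

**Dependence.** Let $Z$ be constant and let $X=Y$ be a fair coin. With probability tending to one, each outcome occurs at least twice in $\Omega^{(2)}$. Permute cyclically within each outcome. The trace, the distortion, and the two-variable MMD are then all zero. However, $\mathbf P\Omega^{(2)}=\Omega^{(2)}$, so $T_n\to0$ although $\mathcal H_0$ fails.

This permutation looks at $\mathbf y$, so it does not contradict Theorem 1. It shows that the second stage does not follow from the first alone: a further argument must use how $\pi$ was chosen. In our proof, that argument is the count of $2m$ terms.

**Discontinuity.** Let $C\subseteq\mathbb R^d$ be any Borel set and let $X=Y=\mathbf 1_C(Z)$, so that $\mathcal H_0$ holds. Use the kernel $\mathbf 1\{a=b\}$ for $X$ and $Y$, and $k_z=(1+k_{\mathrm{RBF}})/2$, where $k_{\mathrm{RBF}}$ is Gaussian. Let $p_m$ be the fraction of indices with $z_i\in C$ and $z_{\pi(i)}\notin C$. The value $(x,y)=(1,0)$ never occurs in $\Omega^{(1)}$, and $k_z\ge1/2$, so $T_n\ge p_m^2/2$.

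Theorem 1 therefore implies that $p_m\to0$ in probability, however irregular $C$ is. Any complete proof must thus pass from small feature distances to control of arbitrary measurable sets. In our proof, Proposition 1 does this.

## 5 DISCUSSION

**Nonseparable feature spaces.** Theorem 1 holds without separability. For each variable $V\in\{X,Y,Z\}$, project its features onto the orthogonal complement of $\{f:f(V)=0\text{ a.s.}\}$. Every member $e$ of an orthonormal basis of this complement has $\mathrm E[e(V)^2]>0$. By Bessel's inequality, finite sums of these numbers are at most one, so the basis is countable.

For each $v'$, the original and projected kernels at $(\cdot,v')$ differ by a function vanishing almost surely. By Fubini's theorem, they agree almost surely at two independent copies of $V$. Projection therefore changes only the $2m$ diagonal terms in the kernel expansion of $T_n$, by at most $2/m$ in total. It preserves $\rho$ and the distance between the embeddings compared in Proposition 1, and it cannot increase the distortion of $\pi$. The proof thus applies to the projected features and gives the same limit.

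**Bootstrapping.** KCIPT averages its statistic over several random splits. Since $\sqrt{T_n}$ and $\rho$ are at most $2$, Equation 2 gives $\mathrm E|T_n-\rho^2|\to0$. All splits have the same distribution, so their average also converges to $\rho^2$, however the number of splits varies with $n$.

**Calibration.** Theorem 1 concerns the limit of the statistic and does not establish the validity of its $p$-values. Over all distributions with densities, no conditional independence test has both pointwise asymptotic level $\alpha<1$ and power tending to one against every alternative (Sutherland, 2026). Shah and Peters (2020) prove the earlier impossibility result for uniform level.

## 6 CONCLUSION

We have proved the consistency theorem for KCIPT from a single decomposition of the permuted embedding. The absence of fixed points controls the noise, and the density of affine functions of the features controls the drift. For separable feature spaces the distortion always vanishes, so the statistic converges to the squared MMD between the joint distribution and its factorization with no further condition.

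## References

Azadkia, M., and Chatterjee, S. 2021. A simple measure of conditional dependence. *The Annals of Statistics* 49(6):3070–3102.

Beardwood, J.; Halton, J. H.; and Hammersley, J. M. 1959. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society* 55(4):299–327.

Doran, G.; Muandet, K.; Zhang, K.; and Schölkopf, B. 2014. A permutation-based kernel conditional independence test. In *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence*.

Few, L. 1955. The shortest path and the shortest road through $n$ points. *Mathematika* 2(2):141–144.

Fukumizu, K.; Bach, F. R.; and Jordan, M. I. 2009. Kernel dimension reduction in regression. *The Annals of Statistics* 37(4):1871–1905.

Fukumizu, K.; Gretton, A.; Sun, X.; and Schölkopf, B. 2008. Kernel measures of conditional dependence. In *Advances in Neural Information Processing Systems*, 489–496.

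Gretton, A.; Borgwardt, K. M.; Rasch, M. J.; Schölkopf, B.; and Smola, A. 2012. A kernel two-sample test. *Journal of Machine Learning Research* 13:723–773.

Huang, Z.; Deb, N.; and Sen, B. 2022. Kernel partial correlation coefficient — a measure of conditional dependence. *Journal of Machine Learning Research* 23. arXiv:2012.14804.

Klebanov, I.; Sprungk, B.; and Sullivan, T. J. 2021. The linear conditional expectation in Hilbert space. *Bernoulli* 27(4):2267–2299.

Lee, S., and Honavar, V. 2017. Self-discrepancy conditional independence test. In *Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence*.

Mollenhauer, M., and Koltai, P. 2020. Nonparametric approximation of conditional expectation operators. arXiv:2012.12917.

Sen, R.; Suresh, A. T.; Shanmugam, K.; Dimakis, A. G.; and Shakkottai, S. 2017. Model-powered conditional independence test. In *Advances in Neural Information Processing Systems*. arXiv:1709.06138.

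Shah, R. D., and Peters, J. 2020. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics* 48(3):1514–1538.

Sriperumbudur, B. K.; Gretton, A.; Fukumizu, K.; Schölkopf, B.; and Lanckriet, G. R. G. 2010. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research* 11:1517–1561.

Stone, C. J. 1977. Consistent nonparametric regression. *The Annals of Statistics* 5(4):595–620.

Sutherland, D. J. 2026. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
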